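# An Accuracy Barrier for Iterated Filtering with Exact Weights, Uniform over Cooling Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IFAD algorithm of Tan et al. maximizes the likelihood of a partially observed Markov process by following an iterated filtering (IF2) search with automatic differentiation. In their experiments, IF2 alone stalls below the maximum. We give a class of models for which a better cooling schedule cannot prevent this. In these models, each of $N$ observations contributes the same exact weight, and the log-likelihood is smooth and strongly concave in $p$ parameters, with condition number $\kappa$. Consider IF2 with $J$ particles, Gaussian perturbations and multinomial resampling, started at least $B=pN/(4\kappa^2J)$ log-likelihood units below the maximum. A final particle is unlikely to come within a small multiple of $B$, however long the run. The perturbation sizes may be chosen adaptively, provided their total variance is fixed in advance. When $p$ and $J/p$ grow, this holds for every multiple below one, and the constant $1/4$ is optimal for spherical quadratic log-likelihoods. For those log-likelihoods and a distant starting point, we also show that the swarm mean has expected gap at least of order $\sqrt p\,N/J$ under every deterministic nonincreasing schedule.

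## 1 Introduction

Partially observed Markov process (POMP) models are often specified by a simulator, with no transition density available. Iterated filtering maximizes the likelihood in this setting. Its IF2 version (Ionides et al., 2015) gives each particle its own parameter vector, perturbs these vectors, and filters the data repeatedly while the perturbations are cooled.

Tan et al. (2024) use the mean of the IF2 swarm as a warm start for gradient steps, computed by their differentiated particle filter DMOP-$\alpha$. They call the combination IFAD. Their Theorem 2 shows that the second stage contracts the log-likelihood gap left by the first, but does not say how small that gap can be made. In their experiments, IF2 remains short of the maximum even with four times as many iterations. If better cooling could remove this shortfall, then IFAD could do without its second stage and without a differentiable simulator. We determine how much cooling can achieve on a class of models with exact weights.

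Existing theory for IF2 does not settle the question. Ionides et al. (2015) control the particle error at a fixed perturbation size. Chen et al. (2024) allow vanishing perturbations, but leave open how their particle error constant grows with time. Doucet et al. (2013) obtain rates for related derivative-free score estimates.

A prediction is available from population genetics. With exact weights, IF2 is a Wright–Fisher population of size $J$ undergoing mutation and selection. At equilibrium, random resampling keeps such a population at a log-fitness deficit of order $p/J$, known as the drift load (Lande, 1976; Poon and Otto, 2000; Sella and Hirsh, 2005). These calculations assume a Gaussian population or rare mutations, and Champagnat and Lambert (2007) prove a diffusion limit for rare, small mutations. A user of IF2 is not confined to these regimes. One can cool abruptly, reheat, stop early, or react to the state of the swarm. We know of no earlier lower bound that is uniform over such choices.

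Theorem 1 gives such a bound for every dimension, particle number and run length, when the total perturbation variance is fixed in advance. Theorems 2 and 3 identify the optimal constant for spherical quadratic log-likelihoods when $p$ and $J/p$ are large. Theorem 4 treats the swarm mean, which can be much more accurate than any individual particle.

Our proofs compare IF2 with a process that resamples uniformly, and bound the likelihood ratio by the accumulated gain in fitness. We take this idea from the fitness-flux theorem of Mustonen and Lässig (2010) and the information bounds of Hledík et al. (2022). Applied directly, it gives bounds that deteriorate with the length of the run and the spread of the swarm. We remove both dependencies by making the comparison only for selected lineages, over a final time window, beneath a moving cap.

## 2 Problem Setup

Let $\ell(\theta)$, $\theta\in\mathbb R^p$, be the log-likelihood of data $y^*_{1:N}$, with maximizer $\theta^*$. Write $D(\theta)=\ell(\theta^*)-\ell(\theta)$ for the gap. Throughout, $J\ge2$ and the following assumptions hold.

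**(B1) Smoothness and strong concavity.** The function $D$ is $C^2$, with $\gamma I\preceq\nabla^2D\preceq\Gamma I$ and $\gamma>0$. Set
$$\kappa=\Gamma/\gamma,\qquad B=\frac{pN}{4\kappa^2J}.$$

**(B2) Exact weights.** The measurement density satisfies $f_{Y_n|X_n}(y_n^*\mid x;\theta)=c_ne^{-D(\theta)/N}$ for constants $c_n>0$.

**(B3) Initialization.** Every initial particle has $D\ge B$.

Every surface satisfying (B1) arises from a model satisfying (B2). For example, take binary observations with success probability $\frac12e^{-D(\theta)/N}$, all observed to be successes. The latent states then play no role in IF2, which takes the following form.

> **Algorithm 1** (IF2 under (B2), with $M$ iterations)
>
> **For** $k=1,\dots,MN$:
> 1. Add an independent $\mathcal N(0,v_kI)$ perturbation to each particle.
> 2. Replace the swarm by $J$ independent draws from it, with probabilities proportional to $e^{-D/N}$.
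>
> **Return** the swarm mean $\bar\Theta$ and a uniformly chosen particle $\Theta$.

A fixed perturbation covariance can be absorbed by a linear change of parameters, with $\kappa$ computed after the change.

We distinguish three kinds of schedule.

- In an *adaptive* schedule, $v_k>0$ is any function of the history before step $k$ and of independent random numbers. It may use full knowledge of $\ell$.
- A *budgeted* schedule is an adaptive schedule for which $\sum_kv_k$ is nonrandom. Every deterministic schedule is budgeted.
- A *cooling* schedule has deterministic $\sigma_1\ge\sigma_2\ge\dots>0$ and sets $v_k=\sigma_m^2$ during iteration $m$. The first variance of each iteration is doubled, because IF2 also perturbs the particles at initialization.

We call the model *spherical* if $D(\theta)=\Gamma|\theta-\theta^*|^2/2$.

## 3 A Barrier for the Particle Swarm

**Theorem 1 (Finite-Sample Barrier).** *For every $M$, every budgeted schedule and every $\epsilon>0$,*
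$$\mathbb P\{D(\Theta)\le\epsilon B\}\le15\,(212\,\epsilon)^{p/(5\kappa)}.$$

The proof is in Section S2, and we have not optimized its constants. It looks backward from the end of the run until the perturbation variances sum to order $N/(\kappa\Gamma J)$. This window may contain any number of resampling steps. Nevertheless, their combined ability to steer a lineage is bounded, because their fitness gains telescope.

In high dimension, the barrier extends all the way to $B$.

**Theorem 2 (Sharp Barrier).** *For $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and $\kappa$, such that the following hold for every $M$ whenever $J\ge Cp$.*

*(a) For every budgeted schedule,*
$$\mathbb P\{D(\Theta)\le(1-\delta)B\}\le Ce^{-cp}.$$

*(b) For every adaptive schedule with $\sum_kv_k\le V$, where $V$ is nonrandom, this probability is at most $C(1+\Gamma JV/N)e^{-cp}$.*

Part (b) allows the user to wait for a favorable fluctuation and then freeze the swarm. For this to succeed with a fixed probability, $\Gamma JV/N$ must be exponentially large in $p$.

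The constant has a simple interpretation when $\kappa=1$. Measure time by perturbation variance, in units of $N/\Gamma$. Holding a lineage in the set $\{D\le NL\}$ costs about $p^2/(16L)$ in log-probability per unit time. Selection can supply about $Jp/4$. The two rates agree at $NL=pN/(4J)$. Section S3 makes this comparison rigorous.

**Theorem 3 (Optimal Accuracy over Schedules).** *Suppose the model is spherical and all particles start at one point. Let $\mathcal R$ be the infimum of $\mathbb E D(\Theta)$ over all $M$ and all budgeted schedules. For an absolute constant $c>0$,*
$$c\,\frac{pN}{J}\le\mathcal R\le\frac{pN}{4(J-1)}.$$
*The upper bound is approached by schedules with constant $\sigma_m$. Moreover, $\mathcal R\sim pN/(4J)$ as $p\to\infty$ and $J/p\to\infty$.*

The upper bound is the classical drift load, which we verify in Section S4 for completeness. The new statement is that no budgeted schedule improves on it to leading order.

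## 4 From Particles to the IFAD Warm Start

IFAD passes $\bar\Theta$ to its gradient stage. A wide swarm can have an accurate mean even though all its particles are poor, so the mean needs a separate argument.

**Theorem 4 (Accuracy of the Swarm Mean).**

*(a) For a cooling schedule with $\sigma_m\to0$, the bounds of Theorems 1 and 2(a) hold for $\bar\Theta$ in the limit superior as $M\to\infty$, with new constants in the second case.*

*(b) Suppose the model is spherical and all particles start at one point with $D\ge pN$. There is an absolute constant $c>0$ such that, for every cooling schedule and every $M$,*
$$\mathbb E D(\bar\Theta)\ge c\,\frac{\sqrt p\,N}{J}.$$

We give the proof in Section S5. A wide swarm has many nearly independent families, each far from the maximum, whereas a narrow swarm has few families. The proof shows that the squared distance divided by the number of families stays bounded below.

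By convexity, the upper bound of Theorem 3 also applies to $\bar\Theta$. In the setting of part (b), with $p$ fixed, the best expected gap that cooling can deliver to the second stage of IFAD is therefore of exact order $N/J$.

The second stage has no such barrier on these models. Under (B2), all DMOP-$\alpha$ particles have the same measurement density, so the gradient estimate is exact for every $\alpha$ and $J$. Each gradient step of size $1/\Gamma$ multiplies the gap by at most $1-1/\kappa$.

## 5 Discussion

Likelihood-based inference typically needs the maximum to within about one log-likelihood unit. Consider the spherical model, started at a point with $D\ge pN$. As $p,N\to\infty$, Theorems 1–3 show that a budgeted schedule with $\mathbb E D(\Theta)\le1$ first becomes available at $J\sim pN/4$. Additional iterations cannot substitute for these particles. A guarantee of arbitrary accuracy at fixed $J$ over smooth, strongly concave problems therefore cannot be obtained by retuning the cooling in the first stage of IFAD.

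Our results concern exact, identical weights and multinomial resampling, the scheme used in the error bounds of Tan et al. They do not cover latent-state noise or systematic resampling, and so they do not directly explain the cholera experiment in that paper. Nor do they restrict averages over many IF2 iterations. We have not determined whether the constant $1/4$ is optimal for fixed $p$, or whether $\sqrt p$ can be replaced by $p$ in Theorem 4(b).

---

# Supporting Materials

## S1 Comparison with Uniform Resampling

Put $x=\sqrt{\Gamma/N}\,(\theta-\theta^*)$, $f(x)=D(\theta)/N$ and $d=p/\kappa$. Since $\kappa^{-1}I\preceq\nabla^2f\preceq I$ and $\min f=0$,
$$f\ge0,\qquad d\le\Delta f\le p,\qquad|\nabla f|^2\le2f.\tag{S1}$$

We realize the perturbations as Brownian increments. The particles move as independent standard Brownian motions and are resampled with weights $e^{-f}$ at the times $t_k=(\Gamma/N)\sum_{i\le k}v_i$. They continue moving after the last resampling. Each particle carries its ancestral path, and $\eta_t$ is the right-continuous empirical measure.

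Throughout, $T>0$ is nonrandom and $\xi$ is the ancestral path of a uniformly chosen particle at time $T$. Unless stated otherwise, the schedule may be adaptive. For a budgeted schedule, the choice $T=t_{MN}$ gives $D(\Theta)=Nf(\xi_T)$.

Write $W_x$ for the law of a Brownian motion $X$ started at $x$. By Itô's formula and (S1), for $\beta>0$,
$$\{1+\beta(T-t)\}^{-d/2}\exp\Big\{-\frac{\beta f(X_t)}{1+\beta(T-t)}\Big\},\quad t\le T,\quad\text{is a supermartingale.}\tag{S2}$$

Given a time $u$ and a level $y$, call a particle *marked* if its ancestor at time $u$ has $f\le y$. Let $\nu_t$ be the empirical probability measure of the marked particles, with $\nu_t=0$ if there are none. At a resampling step, condition on which children have marked parents. Those children are then independent draws from the measure $\hat\nu\propto e^{-f}\nu$.

**Lemma S1 (Window comparison).** *Fix $0\le u<T$, $y\ge0$ and $a,r>0$. Put $s=T-u$ and*
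$$K=(1+as)(y+r+ps/2).$$
*There is an event $G$ with $\mathbb P(G^c)\le e^{-ar}$ for which the following hold. Let $A$ be a measurable set of paths on $[u,T]$, all starting in $\{f\le y\}$, with $\sup_xW_x(A)\le\pi$.*

*(i) If there are at most $\tau$ resampling times in $(u,T]$, then $\mathbb P(G,\ \xi\in A)\le\pi e^{\tau K}$.*

*(ii) Let $\mu\ge1$, $q>1$, $q\ge\mu^2e^{(\mu-1)K}$ and $\lambda=q-\mu$. For any number of resampling times and any $w\ge0$,*
$$\mathbb P\big(G,\ \xi\in A,\ \eta_T(f\wedge y)\ge w\big)\le\Big[\pi\exp\Big\{\frac{\lambda J}{q-1}(K-w+\lambda Ks)\Big\}\Big]^{1-1/q}.$$

*Proof.* Condition on the history through time $u$, and shift time so that $u=0$. Define
$$K_t=(1+at)(y+r+pt/2),\qquad\zeta=\inf\{t:\nu_t(f)\ge K_t\},\qquad G=\{\zeta>s\}.$$
Immediately before any resampling at a time $t\le\zeta\wedge s$, continuity gives $\nu(f)\le K_t\le K$.

*Step 1: the cap is rarely reached.* Let $\phi_t=(1+at)^{-p/2}\exp\{af/(1+at)\}$. By (S1), $(\partial_t+\frac12\Delta)\phi_t\le0$. Since $\phi_t$ increases with $f$ and $e^{-f}$ decreases, $\hat\nu(\phi_t)\le\nu(\phi_t)$. Hence $\nu_t(\phi_t)$ is a nonnegative supermartingale, with initial value at most $e^{ay}$. At time $\zeta$, Jensen's inequality shows that it is at least $e^{a(y+r)}$. The maximal inequality gives $\mathbb P(G^c)\le e^{-ar}$.

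*Step 2: proof of (i).* Let $\psi_t$ be the Wiener probability of $A$ given the path through time $t$. Then $\nu_0(\psi_0)\le\pi$, and $\nu_t(\psi_t)$ is a martingale between resampling times. Up to $\zeta\wedge s$, we have $\nu(e^{-f})\ge e^{-K}$ before each resampling, so $\hat\nu\le e^K\nu$. Each resampling thus multiplies the conditional expectation of $\nu_t(\psi_t)$ by at most $e^K$. Given the particle system, the probability that $\xi\in A$ is $\eta_s(A)\le\nu_s(\psi_s)$. This proves (i).

*Step 3: a reference process.* Define $z=f$ for marked particles and $z=f\wedge K_t$ for the others. Let $\mathbb Q$ be the law obtained by resampling with weights $e^{-(f-z)}$, using the same scheduling rule. Marked particles have equal weights under $\mathbb Q$, so $\nu_t(\psi_t)$ is a $\mathbb Q$-supermartingale. Therefore
$$\mathbb Q(\xi\in A)\le\pi.\tag{S3}$$

Consider a resampling at $t\le\zeta\wedge s$. Let $\eta$ be the empirical measure just before it, and let $\tilde\eta\propto e^{-(f-z)}\eta$. Then
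$$\tilde\eta(z)\le\eta(z)\le K_t.\tag{S4}$$
The second inequality holds because the marked and unmarked averages of $z$ are both at most $K_t$. The first holds because $\tilde\eta$ downweights only particles with $z=K_t$.

*Step 4: the likelihood ratio at a resampling.* Let $R_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ through time $t$, and put $Z_t=J\eta_t(z)$. A resampling multiplies $R_t$ by the product, over the children, of $e^{-z_j}/\tilde\eta(e^{-z})$. Write
$$\Lambda(b)=\log\tilde\eta(e^{-bz})+b\,\tilde\eta(z).$$
The children are conditionally independent, so
$$\mathbb E_{\mathbb Q}\big[(R_t/R_{t-})^qe^{\lambda Z_t}\,\big|\,\mathcal F_{t-}\big]=\exp\big\{J[\Lambda(\mu)-q\Lambda(1)+\lambda\tilde\eta(z)]\big\}.\tag{S5}$$

For $b\ge0$, let $E_b$ denote expectation under the probability measure proportional to $e^{-bz}\tilde\eta$. Since $z\ge0$ and $E_bz\le\tilde\eta(z)\le K$,
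$$\Lambda'''(b)=E_b(E_bz-z)^3\le K\,E_b(E_bz-z)^2=K\Lambda''(b).$$
Thus $\Lambda''(\mu b)\le e^{(\mu-1)K}\Lambda''(b)$ for $0\le b\le1$. As $\Lambda(0)=\Lambda'(0)=0$,
$$\Lambda(\mu)=\mu^2\int_0^1(1-b)\Lambda''(\mu b)\,db\le q\Lambda(1).$$
Together with (S4), this bounds (S5) by $e^{\lambda Z_{t-}}$.

*Step 5: motion between resamplings.* We have $\dot K_t\ge p/2\ge\frac12\Delta f$. The truncation at $K_t$ is concave, so its local-time term in the Itô–Tanaka formula is nonpositive. Before $\zeta\wedge s$, it follows that
$$dZ_t\le J\dot K_t\,dt+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le2Z_t\,dt\le2JK\,dt,$$
where $\mathcal M$ is a continuous local martingale. Combining this with Step 4,
$$R_t^q\exp\{\lambda(Z_t-JK_t)-\lambda^2JKt\},$$
stopped at $\zeta\wedge s$, is a $\mathbb Q$-supermartingale with initial value at most one. Since $z\ge f\wedge y$,
$$\mathbb E_{\mathbb Q}\big[R_s^q;\ G,\ \eta_s(f\wedge y)\ge w\big]\le\exp\{\lambda J(K-w+\lambda Ks)\}.$$
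Hölder's inequality and (S3) give (ii). ∎

Taking $\mu=1$, $q=2$ and $w=0$ gives the special case
$$\mathbb P(\xi\in A)\le e^{-ar}+\big[\pi e^{JK(1+s)}\big]^{1/2}.\tag{S6}$$
By (i), and because $\min(1,x)\le\sqrt x$, this also holds with $J$ replaced by any upper bound on the number of resampling times in $(u,T]$.

## S2 Proof of Theorem 1 (Finite-Sample Barrier)

We prove a stronger statement, which is needed again in Section S5.

**Lemma S2 (Distance of a lineage from the maximum).** *Let $J_*\ge1$, $s=1/(65\kappa J_*)$ and $u=(T-s)_+$. Suppose that $J_*=J$, or that there are at most $J_*$ resampling times in $(u,T]$. If every initial particle has $f\ge ds$, then for $\epsilon>0$,*
$$\mathbb P\Big(\min_{(T-\epsilon s)_+\le t\le T}f(\xi_t)\le\epsilon\{ds+f(\xi_u)\}\Big)\le15\,(13\epsilon)^{d/5}.$$

*Proof.* Define $R$ by $e^{-R}=(13\epsilon)^{d/5}$. We may assume $R\ge\log15$, so that $\epsilon<1/13$. Let $A$ be the set of paths on $[u,T]$ described in the statement. If $u=0$, include only paths starting in $\{f\ge ds\}$.

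*Step 1: the Brownian probability.* Apply (S2) on $[u,T]$, starting from $x$, with $\beta=1/(8\epsilon s)$. Put $s'=T-u\le s$, and note that $\beta/(1+\beta s')\ge1/(2s)$. The initial value of (S2) is at most
$$(\beta s)^{-d/2}e^{-f(x)/(4s)}.$$
This is immediate if $s'=s$. If $s'<s$, then $f(x)\ge ds$, and we apply $e^{-b}\le1/b$ to half of the exponent:
$$\exp\Big\{-\frac{\beta f(x)}{2(1+\beta s')}\Big\}\le\Big(\frac{1+\beta s'}{\beta s}\Big)^{d/2}.$$
On $A$, the process (S2) reaches at least
$$\exp\{-\beta\epsilon sd/2-\beta\epsilon(ds+f(x))\}=\exp\{-3d/16-f(x)/(8s)\}.$$
Since $8e^{3/8}<12$, the maximal inequality gives
$$W_x(A)\le(12\epsilon)^{d/2}e^{-f(x)/(8s)}.$$

*Step 2: sum over starting levels.* For $i\ge1$, let $A_i$ be the part of $A$ on which $(i-1)Rs\le f(\xi_u)\le iRs$. Apply (S6) with $J_*$ in place of $J$, with $y=r=iRs$ and $a=1/s$. Then $K\le(4iR+p)s$ and $J_*K(1+s)\le(4iR+d)/64$. Using $12e^{1/32}<13$,
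$$\mathbb P(\xi\in A_i)\le e^{-iR}+(13\epsilon)^{d/4}e^{R/16-iR/32}\le e^{-iR}+e^{-R}e^{-iR/32}.$$
The sum over $i$ is at most $e^{-R}(15/14+32/R)\le15e^{-R}$. ∎

For Theorem 1, take $J_*=J$ and $T=t_{MN}$. Then $B/N=(65/4)ds$, so (B3) supplies the initial condition. Apply the lemma with $65\epsilon/4$ in place of $\epsilon$. ∎

## S3 Proof of Theorem 2 (Sharp Barrier)

Define
$$f_*=B/N,\qquad\beta=\kappa J,\qquad L=(1-\delta/2)f_*,\qquad S=\frac4{\delta\beta}.$$
These satisfy $\beta f_*=d/4$, $Jp=\beta d$ and $f_*/S=\delta d/16$. In this section, constants implicit in $O(\cdot)$ depend only on $\delta$ and $\kappa$. In particular, $pS=O(f_*)$.

We will choose a small $\epsilon\le\delta/2$ and then a large integer $k_0$, both depending only on $\delta$ and $\kappa$. Put $h=S/k_0$, and require $\beta h\le\epsilon$.

Let $Y=\eta_T(f\wedge L)$. Our main task is to show, uniformly in $T$ and in $0\le w\le(1-\delta)f_*$, that
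$$\mathbb P\{f(\xi_T)\le w+\epsilon f_*,\ Y\ge w\}\le Ce^{-cp}.\tag{S7}$$

*Step 1: decompose by the last visit above $L$.* Let $u_k=(T-kh)_+$ for $0\le k\le k_0$. On the event in (S7), $f(\xi_{u_0})\le L$. Let $k\ge1$ be the least index with $f(\xi_{u_k})>L$. There are three cases.

- (I) No such index exists. By (B3), this requires $T>S$.
- (II) $L<f(\xi_{u_k})\le L+\epsilon f_*$.
- (III) $f(\xi_{u_k})>L+\epsilon f_*$.

In case (I) we use the window $[T-S,T]$. In the other cases we fix $k$ and use $[u_k,T]$. Write $s\le S$ for the length of the window.

*Step 2: Brownian probabilities in cases (I) and (II).* Suppose $f(x)\le L+\epsilon f_*$ and $h'\le h$. By (S2) and the inequality $\log(1+b)\ge b-b^2/2$,
$$\mathbb E_xe^{-\beta\{f(X_{h'})-f(x)\}}\le\exp\Big\{\beta^2h'f(x)-\frac d2\log(1+\beta h')\Big\}\le\exp\Big\{-\frac d4\beta h'\Big(1+\frac\delta2-2\epsilon\Big)\Big\}.$$
In both cases, the path has $f\le L+\epsilon f_*$ at every grid point of the window and ends with $f\le w+\epsilon f_*$. It starts with $f\ge f_0$, where $f_0=0$ in case (I) and $f_0=L$ in case (II). Iterating the last display and applying Markov's inequality, we may take
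$$\log\pi=-\beta(f_0-w)-\frac d4\beta s\Big(1+\frac\delta2\Big)+O(\epsilon d).\tag{S8}$$

*Step 3: the effect of selection in cases (I) and (II).* Apply Lemma S1(ii) with
$$y=L+\epsilon f_*,\quad r=\epsilon f_*,\quad a=\epsilon/S,\quad\mu=1+\epsilon,\quad q=(1+\epsilon)^2e^{\epsilon^2}.$$
Then $\mathbb P(G^c)\le e^{-\epsilon^2\delta d/16}$ and $K=L+ps/2+O(\epsilon f_*)$. Since $K=O(p/J)$, the assumption $J\ge Cp$ gives $K\le\epsilon$ when $C$ is large enough. The condition on $q$ therefore holds. Also, $Y\ge w$ implies $\eta_T(f\wedge y)\ge w$.

We have $\lambda=O(\epsilon)$ and $\lambda/(q-1)=\frac12+O(\epsilon)$, so
$$\frac{\lambda J}{q-1}(K-w+\lambda Ks)=\frac J2(L-w)+\frac d4\beta s+O(\epsilon d).\tag{S9}$$
The sum of (S8) and (S9) is
$$-\beta(f_0-w)+\frac J2(L-w)-\frac{\delta d}8\beta s+O(\epsilon d).$$
Recall that $J\le\beta$. In case (I), this sum is at most
$$\beta L-d/2+O(\epsilon d)\le-d/4+O(\epsilon d).$$
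In case (II), it is at most
$$-\tfrac12\beta(L-w)+O(\epsilon d)\le-\delta d/16+O(\epsilon d).$$
Fix $\epsilon$ so that both bounds are at most $-\delta d/32$. This choice does not depend on $k_0$. Case (I), and case (II) for each $k$, then has probability at most $2e^{-cp}$.

*Step 4: case (III).* For $f(x)>L$ and $h'\le h$, use (S2) with the parameter $(\sqrt{f(x)/L}-1)/h$. This gives
$$W_x\{f(X_{h'})\le L\}\le\exp\big\{-(\sqrt{f(x)}-\sqrt L)^2/h\big\}.$$
For $i\ge2$, consider paths with
$$L+(i-1)\epsilon f_*<f(\xi_{u_k})\le L+i\epsilon f_*,\qquad f(\xi_{u_{k-1}})\le L.$$
Their starting points satisfy $(\sqrt{f(x)}-\sqrt L)^2\ge i\epsilon^2f_*/16$, so we may take $\log\pi=-i\epsilon^2k_0\delta d/256$.

Apply (S6) with $y=L+i\epsilon f_*$, $r=if_*$ and $a=1/S$. Here $JK(1+s)=O(id)$, uniformly in $k_0$. For large enough $k_0$, these paths therefore have probability at most $e^{-i\delta d/16}+e^{-id}$. Summing over $i$, over $k\le k_0$ and over the three cases proves (S7).

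*Step 5: remove the condition on $Y$.* Suppose $w\le Y<w+\epsilon f_*/2$. By Markov's inequality, a fraction at least $\epsilon/2$ of the swarm has $f\le w+\epsilon f_*$. Hence (S7) bounds the probability of this range of $Y$ by $(2/\epsilon)Ce^{-cp}$. At most $\lceil2/\epsilon\rceil$ such ranges cover $[0,(1-\delta)f_*)$. On the remaining event, apply (S7) with $w=(1-\delta)f_*$. With new constants,
$$\mathbb P\{f(\xi_T)\le(1-\delta)f_*\}\le Ce^{-cp}\tag{S10}$$
for every nonrandom $T$ and every adaptive schedule. This proves (a).

*Step 6: a random final time.* Let $h_0=\delta f_*/(2p)=\delta/(8\kappa^2J)$. Follow the returned particle from time $t_{MN}$ to the next multiple of $h_0$. If it was returned with $f\le(1-\delta)f_*$, its conditional expected value of $f$ at that time is at most $(1-3\delta/4)f_*$. It then has $f\le(1-\delta/2)f_*$ with conditional probability at least $\delta/4$.

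Since $t_{MN}\le\Gamma V/N$, there are at most $1+\Gamma V/(Nh_0)$ possible multiples. Applying (S10), with $\delta/2$, at each of them proves (b). ∎

## S4 Proof of Theorem 3 (Optimal Accuracy over Schedules)

The lower bounds follow from Theorems 1 and 2(a) with $\kappa=1$. It remains to prove the upper bound.

Let $\rho_k$ be the diameter of the swarm after resampling $k$. Whatever the weights, all children choose the same parent with probability at least $J^{1-J}$. For $b\ge1$, Minkowski's inequality gives
$$\|\rho_k\|_{L^b}\le(1-J^{1-J})^{1/b}\big\{\|\rho_{k-1}\|_{L^b}+C_{b,p,J}\sqrt{t_k-t_{k-1}}\big\}.\tag{S11}$$

Now $f(x)=|x|^2/2$. Take a constant schedule, so that the increments $h_k=t_k-t_{k-1}$ equal $\sigma^2$ or $2\sigma^2$ in rescaled units. Let $\sigma\to0$, choosing $M$ so that $t_{MN}\to T$. Constants below may depend on $p$, $J$, $T$ and the starting point $x_0$.

By (S11), the diameter is $O(\sigma)$ in $L^6$, both before and after each resampling. Resampling does not increase $\mathbb E\eta(|x|^6)$, so this moment stays bounded. The oscillation of $f$ over the swarm is therefore $O(\sigma)$ in $L^3$.

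Let $a_k$ and $b_k$ be the expected empirical mean and variance of $f$ after resampling $k$. Let $b_k^-$ be the expected empirical variance just before it. The perturbations change the values of $f$ independently, with mean $ph_k/2$ and variance $2fh_k+ph_k^2/2$. Thus
$$b_k^-=b_{k-1}+2(1-1/J)h_ka_{k-1}+O(\sigma^4).$$
Under any exponential tilt, the third cumulant of $f$ is bounded by the cube of its oscillation. Taylor expansion of the tilted mean and variance gives
$$a_k=a_{k-1}+ph_k/2-b_k^-+O(\sigma^3),\qquad b_k=(1-1/J)b_k^-+O(\sigma^3).$$
Put $\Psi_k=a_k-Jb_k$. Since $b_k=O(\sigma^2)$,
$$\Psi_k=\Psi_{k-1}+h_k\{p/2-2(J-1)\Psi_{k-1}\}+O(\sigma^3).$$
There are $O(\sigma^{-2})$ steps, so
$$a_{MN}\longrightarrow\frac p{4(J-1)}+\Big\{f(x_0)-\frac p{4(J-1)}\Big\}e^{-2(J-1)T}.$$
Multiply by $N$ and let $T\to\infty$. ∎

## S5 Proof of Theorem 4 (Accuracy of the Swarm Mean)

Inequality (S11) holds for every $f$. If $\sigma_m\to0$, it shows that the diameter tends to zero in probability. By (S1), $\sqrt f$ is Lipschitz, so $\sqrt{D(\bar\Theta)}-\sqrt{D(\Theta)}\to0$ in probability. Part (a) follows from Theorem 1 with $\epsilon'\downarrow\epsilon$, and from Theorem 2(a) with $\delta/2$.

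For part (b), we have $f(x)=|x|^2/2$, $d=p$ and $T=t_{MN}$. All constants below are absolute. Fix $\epsilon$ by $15(13\epsilon)^{1/5}=1/2$.

*Step 1: choose the window.* Let $n(b)$ count the resampling times in $(T-b,T]$. Let $J_*$ be the least $j\in\{1,\dots,J\}$ with $n(1/(65j))\le j$, or $J_*=J$ if there is none. Put
$$s=\frac1{65J_*},\qquad u=(T-s)_+,\qquad v=(T-\epsilon s)_+,\qquad\tau=n(\epsilon s)\ge1.$$
Call a final particle *good* if its ancestral path satisfies $f(\xi_t)>\epsilon\{ps+f(\xi_u)\}$ throughout $[v,T]$. The starting point has $f\ge p\ge ps$, so Lemma S2 applies. The expected fraction of good particles is at least $1/2$.

We claim that
$$Js\ge1/65,\qquad1/\tau\le Cs.\tag{S12}$$
The first inequality is clear. For the second, the definition of $J_*$ gives $n(2s)\ge J_*$. If there are only $\tau$ resampling times in all, then $n(2s)=\tau$. Otherwise, one of the last $\tau$ increments $t_k-t_{k-1}$ is at least $\epsilon s/\tau$. In a cooling schedule, every earlier increment is at least half as large. In either case,
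$$J_*\le n(2s)\le\tau+1+4\tau/\epsilon\le6\tau/\epsilon,$$
which proves (S12).

*Step 2: most particles belong to large families.* A *family* consists of the descendants of one particle at time $v$, and its frequency is its size divided by $J$. For $i\ge0$, mark particles at time $u$ using the level $2^ips$. Set
$$\vartheta_i=\frac{2^{-i/10}}{120},\qquad m_i=\big\lceil C_0\,2^{i/2}\vartheta_i^{-1/2}\sqrt p\,Js\big\rceil,\qquad k_i=\frac{2m_i}{\vartheta_i},$$
so that $\sum_i\vartheta_i\le1/8$. Let $E_i$ be the event that, at time $T$, marked families of frequency at most $1/k_i$ have total frequency at least $\vartheta_i$. We show that $\mathbb P(E_i)\le\vartheta_i$ if $C_0$ is large enough.

Define $\mathbb Q'$ by changing each resampling in $(v,T]$ so that the total selection probability of the marked particles is shared equally among them. The relative entropy contributed by one resampling is at most
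$$J\,\mathrm{KL}(\hat\nu\,\|\,\nu)=J\{-\hat\nu(f)-\log\nu(e^{-f})\}\le J\{\nu(f)-\hat\nu(f)\}.$$
Under $\mathbb P$, a resampling lowers the conditional expectation of $\nu(f)$ by at least $\nu(f)-\hat\nu(f)\ge0$. The nonnegative quantity $\mathbb E\nu_t(f)$ is at most $2^ips$ at time $u$, and grows at rate at most $p/2$ between resamplings. Summing,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q')+\log2\le J(2^ips+ps/2)+\log2\le C2^ipJs.\tag{S13}$$

Write $m=m_i$. Let $U_t$ be the probability that $m$ independent draws from $\nu_t$ lie in distinct families, with $U_t=0$ if $\nu_t=0$. After a resampling, $m$ draws select distinct children with probability at most $e^{-m(m-1)/(2J)}$. Under $\mathbb Q'$, the parents of distinct marked children are independent draws from $\nu$. Hence
$$\mathbb E_{\mathbb Q'}U_T\le e^{-\tau m(m-1)/(2J)}.$$
On $E_i$, each successive draw finds a new small family with probability at least $\vartheta_i-m/k_i=\vartheta_i/2$. Thus $U_T\ge(\vartheta_i/2)^m$ on $E_i$.

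By (S12), a large $C_0$ ensures $m\ge2$ and $m\ge8(J/\tau)\log(2/\vartheta_i)$. Markov's inequality then gives $\mathbb Q'(E_i)\le e^{-\tau m^2/(8J)}$. For any event $E$,
$$\mathbb P(E)\log\{1/\mathbb Q'(E)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q')+\log2.$$
With (S12) and (S13), this yields $\mathbb P(E_i)\le C2^ip(Js)^2/m^2\le\vartheta_i$ for large $C_0$.

Assign a final particle to *class* $i$ if $i\ge0$ is the least integer with $f(\xi_u)\le2^ips$. Let $x_i$ be the fraction of final particles that are good, have class $i$, and belong to a family of frequency greater than $1/k_i$. We have shown that
$$\sum_i\mathbb Ex_i\ge\frac12-2\sum_i\vartheta_i\ge\frac14.\tag{S14}$$

*Step 3: different families do not cancel in expectation.* Let $X_1,\dots,X_J$ be the final positions and $\bar X$ their mean. Let $\mathcal H$ be generated by all radial paths and all resampling indices.

For $p\ge2$, we use the skew-product decomposition (Itô and McKean, 1965): the direction of a Brownian motion is a spherical Brownian motion, independent of the radius, run with the clock $\int|X_t|^{-2}dt$. Over clock time $b$, its mean contracts by $e^{-(p-1)b/2}$. Resampling depends only on radii. Given $\mathcal H$, the directions therefore evolve independently along separate branches, and
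$$\mathbb E[X_j\cdot X_l\mid\mathcal H]=|X_j||X_l|\,e^{-(p-1)(b_j+b_l)/2}\ge0.\tag{S15}$$
Here $b_j$ and $b_l$ are the clock times along the two lineages since their last common ancestor, or since the common starting point if there is none. For $p=1$, the signs of Brownian excursions are independent and symmetric. The exponential in (S15) is then replaced by the indicator that neither branch visits zero.

Suppose $X_j$ and $X_l$ are good members of the same family, of class $i$. Then $b_j,b_l\le1/(2p)$, neither branch visits zero, and both squared radii are at least $\epsilon2^ips$. So (S15) is at least $e^{-1/2}\epsilon2^ips$.

The particles counted by $x_i$ lie in at most $k_i$ families. Keep only these within-family pairs in the expansion of $|\bar X|^2$, and apply the Cauchy–Schwarz inequality twice:
$$\mathbb E|\bar X|^2\ge c\,ps\sum_i\frac{2^i\,\mathbb Ex_i^2}{k_i}\ge c\,ps\,\frac{(\sum_i\mathbb Ex_i)^2}{\sum_i2^{-i}k_i}.$$
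Finally, $k_i\le C2^{13i/20}\sqrt p\,Js$, so the denominator is at most $C\sqrt p\,Js$. By (S14),
$$\mathbb ED(\bar\Theta)=\frac N2\,\mathbb E|\bar X|^2\ge c\,\frac{\sqrt p\,N}J.\qquad∎$$
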